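\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Sharp outlier thresholds for $\ell_1$ polynomial approximation from high-dimensional data with corrupted inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basis pursuit can identify a polynomial of degree at most $p$ in $d$ variables from dependent samples even when a positive fraction of the inputs is corrupted. We ask how large this fraction can be for the most favorable data. The clean inputs lie in $[-1,1]^d$, an adversary moves some of them by at most $b$ in the sup norm, the outputs are exact, and every polynomial must be recovered as the number of samples tends to infinity. For stationary ergodic data the threshold depends only on the marginal law. For fixed $p$, its supremum over all laws is $(\omega_p+o(1))(b\sqrt d)^{-p}$ as $d$ and $b\sqrt d$ tend to infinity, where $\omega_p$ is the least Gaussian $L^1$ norm of a monic univariate polynomial of degree $p$. If instead $b\sqrt d$ is below a constant depending on $p$, and $d\geq 8\cdot3^p$, the supremum is $e^{-p+O(p^{1/3})}$. For all $d$, $p$ and $b$ we determine its logarithm up to an absolute constant factor. It follows that, for fixed $p$ and product laws, the guarantee of Ho, Schaeffer, Tran and Ward has the optimal order in $d$ when $b$ is fixed, but not when $b\to0$.
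\end{abstract}
\maketitle

\section{Introduction}

Polynomial dictionaries are a standard tool for learning nonlinear laws from time series \cite{BPK}. In such problems the samples are dependent, and an error in a recorded state spoils a whole row of the dictionary matrix. In \cite{TW}, the authors showed that $\ell_1$-minimization recovers certain chaotic systems in spite of such errors. In \cite{HSTW}, Ho, Schaeffer, Tran and Ward treated general bounded data satisfying a concentration inequality. Suppose that the inputs have law $\mu$ on $[-1,1]^d$ and that the corruptions have sup norm at most $b$. As the sample size grows, their theorem allows any fraction of outliers below
\begin{equation}\label{eqn:HSTW}
\frac{D}{8\left(1+(1+b)^p\right)},\qquad D=\min_{\|c_P\|_1=1}\int|P|\,d\mu ,
\end{equation}
where $P$ has degree at most $p$ and $c_P$ is its vector of monomial coefficients. The constant $D$ is not estimated there. It is thus left open how many outliers the method can correct, and how much could be gained from better data or a better analysis.

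Most related results concern outliers in the outputs. For a fixed design, the breakdown of $\ell_1$ regression is governed by the share of the $\ell_1$ norm that a fitted function can place on a few samples \cite{EM}. In \cite{BKP}, the authors estimate the continuous analogue of this quantity for many spaces of functions. For linear functions of Gaussian inputs the threshold is $0.239\ldots$ \cite{DMT,KP}. In \cite{NT}, it is shown that a weighted $\ell_1$ fit at Chebyshev nodes corrects a fraction of order $1/p$ in one variable, and higher dimensions are left open. Randomly placed outliers are considered in \cite{KKP,ABBGK}.

Corrupted inputs are more damaging. For linear models, the breakdown point of generalized M-estimators is known to decay with the dimension \cite{MBY}, and limitations of convex programs for sparse regression are proved in \cite{CCM}. In \cite{KKM}, the authors handle corrupted inputs in polynomial regression by the sum-of-squares method, under a hypercontractivity assumption. For $p\geq2$, we are not aware of published asymptotics in the dimension for the best threshold of $\ell_1$-minimization over all distributions.

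In this work, we study the supremum $\tau^*(d,p,b)$, over all laws of the inputs, of the fraction of outliers that the program of \cite{HSTW} corrects for every polynomial in the limit of many samples. In high dimension there are two regimes, separated by $b\approx d^{-1/2}$. For fixed $p$, as $d\to\infty$ and $b\sqrt d\to\infty$,
\begin{equation}\label{eqn:omega}
\tau^*(d,p,b)=\frac{\omega_p+o(1)}{(b\sqrt d)^{p}},\qquad
\omega_p=\min\big\{\E|Q(Z)|:\ Q\text{ monic of degree }p\big\},
\end{equation}
where $Z$ is a standard normal variable. If $b\sqrt d$ is small in terms of $p$, and $d\geq8\cdot3^p$, then
\[\tau^*(d,p,b)=e^{-p+O(p^{1/3})}.\]
Without any restriction on the parameters, we prove that, up to absolute constant factors,
\[\log\frac1{\tau^*(d,p,b)}\asymp d\log\Big(1+\frac pd\Big)+p\log\Big(1+\sqrt b+b\sqrt{d/p}\Big).\]
The upper bounds on $\tau^*$ apply to all stationary ergodic data, so no mixing assumption can remove them.

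Section 2 defines the threshold. Section 3 collects some tools and proves the three estimates. In Section 4, we show that the threshold separates success from failure for independent and dependent data, and we compare it with \eqref{eqn:HSTW}. Section 5 lists the questions that remain.

\section{Problem Statement}

Let $d,p\geq1$ and $b>0$. Let $\Pi_k$ be the space of real polynomials of degree at most $k$ on $\R^d$, and let $r_k=\binom{d+k}{d}$ be its dimension. We scale the clean inputs to lie in $\X=[-1,1]^d$. For an unknown $f\in\Pi_p$ we observe
\[u^{(i)}=x^{(i)}+\theta^{(i)},\qquad y^{(i)}=f(x^{(i)}),\qquad x^{(i)}\in\X,\quad\|\theta^{(i)}\|_\infty\leq b,\quad 1\leq i\leq m.\]
Sample $i$ is an outlier if $\theta^{(i)}\neq0$. Let $\Phi$ be the $m\times r_p$ matrix of monomials evaluated at the points $u^{(i)}$. The program considered in \cite{HSTW}, mainly with $\lambda=1$, is
\begin{equation}\label{eqn:BP}
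\min_{c,e}\ \|c\|_1+\lambda\|e\|_1\quad\text{subject to}\quad y=\Phi c+e .
\end{equation}
We say that $f$ is \emph{recovered} if $(c_f,\,y-\Phi c_f)$ is the unique solution.

For $P\in\Pi_p$, put
\[P^b(x)=\max_{\|\theta\|_\infty\leq b}|P(x+\theta)|,\qquad G_P=P^b+|P|.\]
Norms $\|P\|_q$ and inner products of functions are taken with respect to the law $\mu$ under discussion, and $|x|$ is the Euclidean norm.

\begin{definition}
Let $\mu$ be a probability measure on $\X$. A Borel function $h:\X\to[0,1]$ is \emph{harmful} if some $P\in\Pi_p$ satisfies
\begin{equation}\label{eqn:harmful}
\int hP^b\,d\mu>\int(1-h)|P|\,d\mu,\qquad\text{equivalently}\qquad\int hG_P\,d\mu>\|P\|_1 .
\end{equation}
The \emph{outlier threshold} of $\mu$ and the \emph{optimal threshold} are
\[\tau(\mu,b)=\inf\Big\{\int h\,d\mu:\ h\text{ is harmful}\Big\},\qquad\tau^*(d,p,b)=\sup_\mu\tau(\mu,b).\]
\end{definition}

One may think of $h(x)$ as the proportion of the samples at $x$ that are corrupted. Theorem \ref{thm:data} shows that \eqref{eqn:BP} corrects every fraction of outliers below $\tau(\mu,b)$ and no fraction above it.

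Taking $P=1$ gives $\tau(\mu,b)\leq1/2$. If a nonzero $P\in\Pi_p$ vanishes $\mu$-almost everywhere, then $\tau(\mu,b)=0$, because $P^b>0$. For $d\geq2$ this can happen even if $\mu$ has infinite support. In upper bounds on $\tau^*$ we may therefore assume that there is no such $P$, and we then call $\mu$ \emph{non-degenerate}.

\section{Outlier Threshold Analysis}

\subsection{Theory from Functional Analysis}

We use three known results. Below, $Z$ denotes a standard Gaussian variable or vector, and $\K(X)$ is the relative entropy of the law of $X$ with respect to that of $Z$.

\begin{proposition}[Lewis \cite{Lewis}]\label{prop:lewis}
Let $\mu$ be non-degenerate, $1\leq k\leq p$, $q\geq2$ and $n=r_k$. There is a basis $a=(a_1,\dots,a_n)$ of $\Pi_k$ such that $d\pi=|a|^q\,d\mu$ is a probability measure and $w=a/|a|$ satisfies $\int ww^T\,d\pi=Id_n/n$.
\end{proposition}

The vector $a(x)$ never vanishes, since $\Pi_k$ contains the constants.

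\begin{proposition}[see \cite{RX}]\label{prop:RX}
If $q\geq2$ and $X,Y\in L^q$ are complex random variables with $\E(Y\mid X)=0$, then $\|X+Y\|_q^2\leq\|X\|_q^2+(q-1)\|Y\|_q^2$.
\end{proposition}

\begin{proposition}[Gaussian logarithmic Sobolev inequality \cite{Gross}, integrated form]\label{prop:gross}
If $Z$ is independent of $X$ and $-1\leq z\leq1$, then $\K(zX+\sqrt{1-z^2}\,Z)\leq z^2\K(X)$.
\end{proposition}

To control the effect of moving an input, write
\[P(x+\theta)=\sum_{|\beta|\leq p}P_\beta(x)\theta^\beta,\qquad W_P=\Big(\sum_\beta P_\beta^2\Big)^{1/2},\qquad B=b\sqrt d .\]
Then $|P|\leq W_P$. At most $d^j$ multi-indices have $|\beta|=j$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:taylor}
\Big|\sum_{|\beta|=j}P_\beta(x)\theta^\beta\Big|\leq B^jW_P(x)\qquad\text{for }\|\theta\|_\infty\leq b .
\end{equation}
The next lemma follows the usual inductive proof of hypercontractivity.

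\begin{lemma}\label{lem:product}
Let $\nu$ be a law on $[-1,1]$ with infinite support and orthonormal polynomials $\phi_j$. Choose $A\geq1$ such that $|\phi_j(z)|\leq A^j$ for all complex $|z|\leq2$ and $1\leq j\leq p$. If $\mu=\nu^{\otimes d}$, then
\[\|W_P\|_q\leq(12\sqrt q\,A^3)^p\,\|P\|_1\qquad\text{for all }P\in\Pi_p,\ q\geq2 .\]
\end{lemma}

\begin{proof}
Let $x\sim\mu$, let $\zeta_1,\dots,\zeta_d$ be independent of $x$ and of each other and uniform on the unit circle, and set $z=x+\zeta$. Since $W_P(x)^2=\E_\zeta|P(z)|^2$, we have $\|W_P\|_q\leq\|P(z)\|_q$. Write $P(z)=\sum_j\phi_j(z_d)F_j$, where $F_j$ depends on $z_1,\dots,z_{d-1}$. For $j\geq1$ the mean value property gives $\E\phi_j(z_d)=\E\phi_j(x_d)=0$. By Proposition \ref{prop:RX} and the Cauchy--Schwarz inequality with weights $2^{-j}$,
\[\|P(z)\|_q^2\leq\|F_0\|_q^2+(q-1)\Big(\sum_{j\geq1}A^j\|F_j\|_q\Big)^2\leq\sum_{j\geq0}(2qA^2)^j\|F_j\|_q^2 .\]
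We repeat this in each coordinate. The total degree is at most $p$, so Parseval's identity gives $\|W_P\|_q\leq(2qA^2)^{p/2}\|P\|_2$. In particular $\|P\|_4\leq(8A^2)^{p/2}\|P\|_2$. Together with $\|P\|_2\leq\|P\|_1^{1/3}\|P\|_4^{2/3}$, this yields $\|P\|_2\leq(8A^2)^p\|P\|_1$, and the lemma follows.
\end{proof}

For small corruptions we need a Gaussian moment comparison with the correct behavior as $q\downarrow1$, and we include a proof. Extrapolating the noise semigroup by complex analysis is an idea used in \cite{EI}; here it is applied to $\log|P|$.

\begin{lemma}\label{lem:gauss}
For $P\in\Pi_p$ and $q>1$, we have $\|P(Z)\|_q\leq(2q-1)^{p/2}\|P(Z)\|_1$.
\end{lemma}

\begin{proof}
Normalize $\|P(Z)\|_1=1$ and put $N=\|P(Z)\|_q$. Let $X$ be independent of $Z$, with density $|P|^q/N^q$ relative to the Gaussian law. Then $\K(X)<\infty$ and
\begin{equation}\label{eqn:tilt}
\E\log|P(X)|=\log N+\K(X)/q .
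\end{equation}
The function
\[R(z)=P\big(zX+\sqrt{1-z^2}\,Z\big)\,P\big(zX-\sqrt{1-z^2}\,Z\big)\]
is a random polynomial in $z$ of degree at most $2p$, with $R(1)=P(X)^2$. Jensen's inequality gives $\E\log|P(V)|\leq\K(V)+\log\E|P(Z)|=\K(V)$ whenever $\K(V)<\infty$. Hence, by Proposition \ref{prop:gross},
\[\E\log|R(z)|\leq2z^2\K(X),\qquad-1\leq z\leq1 .\]

Set $\rho=(2q-1)^{-1/2}$ and $a=2\rho/(1+\rho^2)<1$. The polynomial $w\mapsto w^{2p}R\big(a(w+w^{-1})/2\big)$ takes the value $\rho^{2p}P(X)^2$ at $w=\rho$. The logarithm of its modulus is subharmonic. If $\Omega$ is the Poisson measure of the point $\rho$ on the unit circle, we obtain
\[2p\log\rho+2\log|P(X)|\leq\int\log|R(a\cos t)|\,d\Omega(t).\]
The positive part of the integrand is jointly integrable, so we may take expectations inside. Since $\int\cos^2t\,d\Omega=(1+\rho^2)/2$,
\[p\log\rho+\E\log|P(X)|\leq\frac{2\rho^2}{1+\rho^2}\,\K(X)=\frac{\K(X)}q .\]
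Comparing with \eqref{eqn:tilt}, we get $N\leq\rho^{-p}$.
\end{proof}

\subsection{Large Corruptions}

We write $H_k$ for the monic Hermite polynomials, and $\widetilde H_k=H_k/\sqrt{k!}$ for the orthonormal ones.

\begin{theorem}\label{thm:large}
Fix $p\geq1$. Let $d\to\infty$, and let $b=b(d)$ satisfy $b\sqrt d\to\infty$. Then, with $\omega_p$ as in \eqref{eqn:omega},
\[\tau^*(d,p,b)=(\omega_p+o(1))(b\sqrt d)^{-p}.\]
Moreover, if $\nu$ is a fixed symmetric law on $[-1,1]$ with infinite support and variance $\sigma^2$, then
\[\tau(\nu^{\otimes d},b)=(\sigma^p\omega_p+o(1))(b\sqrt d)^{-p}.\]
\end{theorem}

\begin{proof}
Let $Q$ attain the minimum $\omega_p>0$. After replacing it by $\frac12\big(Q(t)+(-1)^pQ(-t)\big)$, we may write $Q(t)=\sum_{j\leq p/2}q_jt^{p-2j}$ with $q_0=1$.

We first prove the upper bounds. For $v\in\{-1,1\}^d$, define
\[t(x)=\frac{\langle v,x\rangle}{\sqrt d},\qquad s(x)=\frac{|x|}{\sqrt d},\qquad P_v=\sum_jq_j\,t^{p-2j}s^{2j}\in\Pi_p .\]
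Let $v$ be uniformly random. For $x\in\X$, the variable $t(x)$ is a sum of independent centered terms bounded by $d^{-1/2}$. It has variance $s(x)^2\leq1$, and each of its moments is bounded uniformly in $x$ and $d$. Lindeberg's theorem therefore gives $\E_v|P_v(x)|=\omega_ps(x)^p+o(1)$ uniformly on $\X$. For every $\mu$ there is thus a $v$ with
\begin{equation}\label{eqn:Pv}
\|P_v\|_1\leq\omega_p\int s^p\,d\mu+o(1)\leq\omega_p+o(1),
\end{equation}
where the error does not depend on $\mu$.

If $x\in\X$ and $t(x)>-1$, then at the point $x+bv$ we have $t\geq B-1$ and $s\leq1+b=o(B)$. Consequently,
\begin{equation}\label{eqn:shift}
P_v(x+bv)\geq(1-o(1))B^p .
\end{equation}
Since $|P_v|$ is even, $P_v^b\geq(1-o(1))B^p$ on all of $\X$. Testing \eqref{eqn:harmful} with a constant $h$ gives $\tau(\mu,b)\leq(1+o(1))B^{-p}\|P_v\|_1$. This proves the upper bound on $\tau^*$. It also proves the one for $\mu=\nu^{\otimes d}$, where $\int s^p\,d\mu\to\sigma^p$ by the law of large numbers.

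Next, we prove the lower bound for $\mu=\nu^{\otimes d}$. The lower bound on $\tau^*$ then follows by choosing $\sigma$ close to $1$. Let $P\in\Pi_p$ with $\|P\|_1=1$. All error terms below are uniform in $P$. By Lemma \ref{lem:product}, $\|P\|_2\leq\|W_P\|_{2p}=O(1)$.

For $S\subset\{1,\dots,d\}$ put $\chi_S=\prod_{j\in S}(x_j/\sigma)$, and let $E_k=d^{-k/2}\sum_{|S|=k}\chi_S$. We claim that
\begin{equation}\label{eqn:claim}
|\langle P,E_p\rangle|\leq\omega_p^{-1}+o(1).
\end{equation}
With $\xi_j=x_j/(\sigma\sqrt d)$, we have the identity of formal power series
\[\sum_kE_kz^k=\prod_j(1+z\xi_j)=\exp\Big(zE_1-\frac{z^2}2\sum_j\xi_j^2+\frac{z^3}3\sum_j\xi_j^3-\cdots\Big).\]
In every $L^q$ with $q<\infty$, $E_1$ is bounded, $\sum_j\xi_j^2\to1$, and the higher power sums tend to $0$. Comparison with the generating function $e^{zt-z^2/2}$ shows that $\|E_k-H_k(E_1)/k!\|_2\to0$ for each fixed $k$.

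Let $\psi=\operatorname{sign}Q$. The minimality of $Q$ implies that $\psi(Z)$ is orthogonal to all polynomials in $Z$ of degree less than $p$. Its Hermite expansion is therefore $\psi=\sum_{k\geq p}\alpha_kH_k/k!$, with $\alpha_p=\E\,\psi(Z)Q(Z)=\omega_p$. Given $\delta>0$, choose a partial sum $\psi_N$, $N\geq p$, with $\|(\psi-\psi_N)(Z)\|_2<\delta$. The function $\psi-\psi_N$ has polynomial growth and finitely many jumps, so the central limit theorem gives $\|(\psi-\psi_N)(E_1)\|_2<\delta$ for large $d$. Hence, for large $d$,
\[\Big\|\psi(E_1)-\sum_{k=p}^N\alpha_kE_k\Big\|_2\leq2\delta .\]
For $k>p$ the function $E_k$ is orthogonal to $\Pi_p$. It follows that
\[1=\|P\|_1\geq|\langle P,\psi(E_1)\rangle|\geq\omega_p|\langle P,E_p\rangle|-2\delta\|P\|_2,\]
which proves \eqref{eqn:claim}.

Now we estimate $P^b$. By \eqref{eqn:taylor}, the Taylor terms with $|\beta|<p$ contribute at most $pB^{p-1}W_P$. For $|\beta|=p$ the coefficients $P_\beta$ are constants whose squares have sum $O(1)$. Only $O(d^{p-1})$ of these $\beta$ have an entry larger than $1$, and they contribute $O(b^pd^{(p-1)/2})=o(B^p)$. The remaining terms are
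\[\sigma^{-p}\sum_{|S|=p}\langle P,\chi_S\rangle\prod_{j\in S}\theta_j .\]
This expression is multilinear in $\theta$, so its modulus is largest at a vertex $\theta=bv$. Its value there is $\sigma^{-p}B^p\langle P(v_1x_1,\dots,v_dx_d),E_p\rangle$. Since $\nu$ is symmetric, \eqref{eqn:claim} applies to the reflected polynomial. Altogether,
\[G_P\leq\Big(\frac1{\sigma^p\omega_p}+o(1)\Big)B^p+(p+1)B^{p-1}W_P .\]
Suppose that $h$ satisfies \eqref{eqn:harmful} with this $P$, and that $\eta=\int h\,d\mu\leq\omega_pB^{-p}$. H\"older's inequality gives
\[B^{p-1}\int hW_P\,d\mu\leq B^{p-1}\eta^{1-1/(2p)}\|W_P\|_{2p}=O(B^{-1/2}).\]
Thus $\int hG_P\,d\mu>1$ forces $\eta B^p\geq\sigma^p\omega_p-o(1)$, as required.
\end{proof}

\begin{remark}
We have $\omega_1=\sqrt{2/\pi}$ and $\omega_2=\min_a\E|Z^2-a|=0.857\ldots$. For example, for quadratic polynomials and uniform inputs, the threshold in the regime of Theorem \ref{thm:large} is asymptotic to $\omega_2/(3b^2d)$.
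\end{remark}

\subsection{Small Corruptions}

When $B$ is small, moving an input changes $|P|$ very little for suitable data. The obstacle is then a polynomial whose mass is already concentrated on a small set.

\begin{theorem}\label{thm:small}
There are an absolute constant $C$ and numbers $B_p>0$ such that, for all $d,p\geq1$ and $b>0$:
\begin{itemize}
\item[(a)] if $d\geq8\cdot3^p$, then $\tau^*(d,p,b)\leq e^{-p+Cp^{1/3}}$;
\item[(b)] if $b\sqrt d\leq B_p$, then $\tau^*(d,p,b)\geq e^{-p-4p^{1/3}}$.
\end{itemize}
\end{theorem}

For (a), we construct a concentrated polynomial of one Gaussian variable and transfer it to an arbitrary law by a random projection. The second moment argument for projections goes back to \cite{DF}; see \cite{Klartag} for marginals of arbitrary measures.

\begin{proof}
(a) By enlarging $C$, we may assume that $k=\lfloor p/2\rfloor$ is large. Let $J=\lceil k^{1/3}\rceil$. Put $\gamma_j=\sin^2(\pi j/J)$ for $0\leq j\leq J$, and $\gamma_j=0$ for other integers $j$. Let $Q=\sum_j\gamma_j\widetilde H_{k-2j}$. In the recurrence
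\[t^2\widetilde H_l=\sqrt{(l+1)(l+2)}\,\widetilde H_{l+2}+(2l+1)\widetilde H_l+\sqrt{l(l-1)}\,\widetilde H_{l-2},\]
the three coefficients equal $k$, $2k$, $k$ up to $O(J)$ when $k-2J\leq l\leq k$. So for $0\leq j\leq J$ the coefficient of $\widetilde H_{k-2j}$ in $(t^2-4k)Q$ is
\[k(\gamma_{j-1}-2\gamma_j+\gamma_{j+1})+O(J)=O(k/J^2+J)=O(k^{1/3}),\]
and all other coefficients vanish. Since $\sum_j\gamma_j^2\asymp J$, after normalizing $\E Q(Z)^2=1$ we have
\[\E\big[(Z^2-4k)^2Q(Z)^2\big]\leq C_1^2k^{2/3}\]
with an absolute constant $C_1$. Define $T>0$ by $T^2=4k-2C_1k^{1/3}$. Markov's inequality gives $\E[Q(Z)^2;\,|Z|<T]\leq1/4$. The even function
\[\psi(t)=Q(t)^2\big(\mathbf 1_{|t|\geq T}-\mathbf 1_{|t|<T}\big)\]
therefore satisfies $\E\psi(Z)\geq1/2$. Lemma \ref{lem:gauss}, applied to $Q^2$, gives $\E\psi(Z)^2\leq3^p$.

Let $\mu$ be non-degenerate. Apply Proposition \ref{prop:lewis} to $\Pi_1$ with exponent $2k$, so that $n=d+1$. For a standard Gaussian vector $g\in\R^n$, set
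\[P_g=|a|^{2k}\,Q(\langle g,w\rangle)^2,\qquad S_g=\{x:|\langle g,w(x)\rangle|\geq T\}.\]
As $Q^2$ is even and of degree at most $2k$, the function $P_g$ is a nonnegative element of $\Pi_p$. Consider
\[Y=\int_{S_g}P_g\,d\mu-\int_{\X\setminus S_g}P_g\,d\mu=\int\psi(\langle g,w\rangle)\,d\pi .\]
We have $\E Y\geq1/2$. The Hermite expansion of $\psi$ contains only even degrees. Hence, for unit vectors $w$ and $w'$, the covariance of $\psi(\langle g,w\rangle)$ and $\psi(\langle g,w'\rangle)$ is at most $3^p\langle w,w'\rangle^2$. Integrating gives $\operatorname{Var}Y\leq3^p/n$, and so $\Pr(Y\leq0)\leq4\cdot3^p/n<1/2$.

On the other hand, $\E\mu(S_g)=\Pr(|Z|\geq T)\leq e^{-T^2/2}$. Some $g$ thus has both $Y>0$ and $\mu(S_g)\leq2e^{-T^2/2}$. Since $P_g^b\geq P_g$, the indicator of $S_g$ is harmful. We conclude that $\tau(\mu,b)\leq2e^{-2k+C_1k^{1/3}}\leq e^{-p+Cp^{1/3}}$.

(b) Let $\eta_0=e^{-p-4p^{1/3}}$ and $s=\frac12p^{-1/3}$. Let $h$ be any $[0,1]$-valued random variable with $\E h\leq\eta_0$. We use H\"older's inequality, Lemma \ref{lem:gauss} with $q=1/(1-s)$, and the bound $\frac12\log\frac{1+s}{1-s}\leq s+s^3$. They give
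\begin{equation}\label{eqn:gaussset}
\E\,h|P(Z)|\leq\eta_0^s\,e^{ps+ps^3}\|P(Z)\|_1=e^{-15/8}\|P(Z)\|_1\leq\tfrac16\|P(Z)\|_1 .
\end{equation}

We now replace the Gaussian law by a bounded one, with an error independent of $d$. For scalar $Z$, let $\xi=Z$ if $|Z|\leq R$. Otherwise, draw $\xi$ from a finitely supported law with the same first $2p$ moments as $Z$ conditioned on $|Z|>R$; Gauss quadrature provides such a law. Then $\xi$ is bounded, has infinite support, and has $\widetilde H_0,\dots,\widetilde H_p$ as its first orthonormal polynomials. Moreover, for $j\leq p$,
\[\E\big(\widetilde H_j(\xi)-\widetilde H_j(Z)\big)^2\leq4\,\E\big[\widetilde H_j(Z)^2;\,|Z|>R\big].\]
So the matrix $M=\big(\E\widetilde H_i(\xi)\widetilde H_j(Z)\big)_{1\leq i,j\leq p}$ is a contraction, and $\delta=\|M-Id_p\|\to0$ as $R\to\infty$.

Take $d$ independent copies of the pair, and denote the resulting vectors again by $\xi$ and $Z$. Expand $P$ in products of the $\widetilde H_j$. In $\E P(\xi)P(Z)$, two products interact only if they involve the same set $S$ of variables. The matrix of these interactions is $M^{\otimes|S|}$, which is within $p\delta$ of the identity. With Lemma \ref{lem:gauss}, we obtain
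\[\|P(\xi)-P(Z)\|_2^2\leq2p\delta\|P(Z)\|_2^2\leq2p\delta\,3^p\|P(Z)\|_1^2 .\]
Fix $R=R(p)$ so that $\|P(\xi)-P(Z)\|_1\leq\frac1{12}\|P(Z)\|_1$. Let $\nu$ be the law of $\xi_1/\|\xi_1\|_\infty$ and $\mu=\nu^{\otimes d}$. Since $\Pi_p$ is invariant under dilations, \eqref{eqn:gaussset} implies
\[\int h|P|\,d\mu\leq\frac{1/6+1/12}{11/12}\,\|P\|_1=\frac3{11}\|P\|_1\qquad\text{whenever }\int h\,d\mu\leq\eta_0 .\]
For $B\leq1$, \eqref{eqn:taylor} gives $G_P\leq2|P|+pBW_P$. By Lemma \ref{lem:product}, we then have $\int hG_P\,d\mu\leq(\frac6{11}+C_pB)\|P\|_1$, where $C_p$ depends only on $p$. Thus no such $h$ is harmful once $B$ is small in terms of $p$.
\end{proof}

\subsection{Arbitrary Dimension and Degree}

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ such that, for all $d,p\geq1$ and $b>0$,
\[\frac1C\leq\frac{\log\big(1/\tau^*(d,p,b)\big)}{d\log(1+p/d)+p\log\big(1+\sqrt b+b\sqrt{d/p}\big)}\leq C .\]
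\end{theorem}

\begin{proof}
Write $L=\log(1/\tau^*)\geq\log2$ and $\Lambda=d\log(1+p/d)$, so that $\min(d,p)\log2\leq\Lambda\leq p$. The Chebyshev polynomial $T_p$ satisfies
\begin{equation}\label{eqn:cheb}
\tfrac12(1+\sqrt b)^p\leq T_p(1+b)\leq(1+\sqrt b)^{3p}.
\end{equation}
We bound $L$ from below by three constructions, each valid for every non-degenerate $\mu$.

First, suppose that $k=\lfloor p/4\rfloor\geq1$. Apply Proposition \ref{prop:lewis} to $\Pi_k$ with $q=4$ and $n=r_k$, and put
\[\rho(x,y)=\langle w(x),w(y)\rangle,\qquad M(y)=n\int\rho(x,y)^4\,d\pi(x),\qquad N(y)=\int\rho(x,y)^2\,d\mu(x).\]
For every $y$ we have $\int\rho(x,y)^2\,d\pi(x)=1/n$. Hence $M>0$ and $\int N\,d\pi=1/n$. The positive semidefinite matrix $\Sigma=\int(w\otimes w)(w\otimes w)^T\,d\pi$ has trace $1$. Its rank is at most $r_{2k}$, because the entries of $a\otimes a$ lie in $\Pi_{2k}$. As in the Welch bound \cite{Welch}, this gives
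\[\int M\,d\pi=n\operatorname{tr}\Sigma^2\geq n/r_{2k}.\]
So there is a $y$ with $N(y)\leq M(y)\,r_{2k}/n^2$. Let $P=\langle a,w(y)\rangle^4\in\Pi_p$ and $S=\{x:\rho(x,y)^2\geq M(y)/2\}$. Then
\[\int_{\X\setminus S}P\,d\mu=\int_{\X\setminus S}\rho(x,y)^4\,d\pi(x)<\frac{M(y)}{2n}=\frac12\|P\|_1,\qquad\mu(S)\leq\frac{2N(y)}{M(y)} .\]
The indicator of $S$ is harmful, and therefore $\tau^*\leq2r_{2k}/r_k^2$. With $l=\min(d,k)$, and using $p\leq7k$, we find
\[2L\geq\log\frac{r_k^2}{r_{2k}}=\sum_{j=1}^d\log\Big(1+\frac{k^2}{j(2k+j)}\Big)\geq l\log\Big(1+\frac k{3l}\Big)\geq\frac\Lambda{25}.\]
The inequality $\Lambda\leq50L$ also holds for $p\leq3$, since then $\Lambda\leq3$.

Second, given $0<\eta<1$, choose $t\in[-1,1]$ and $h$ with $\int h\,d\mu=\eta$, such that $h=1$ for $x_1>t$ and $h=0$ for $x_1<t$. The polynomial $P=T_p(x_1+1-t)$ satisfies $|P|\leq1$ where $h<1$, and $P^b\geq T_p(1+b)$ where $h>0$. Hence $\tau^*\leq1/(1+T_p(1+b))$, and \eqref{eqn:cheb} gives $p\log(1+\sqrt b)\leq2L$.

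Third, by Khintchine's inequality there is a $v\in\{-1,1\}^d$ such that $P=\langle v,x\rangle^p$ has $\|P\|_1\leq(pd)^{p/2}$. Since $P^b\geq(bd)^p$ everywhere, a constant $h$ gives $p\log(b\sqrt{d/p})\leq L$.

For $d>p$ the last bound yields $p\log(1+b\sqrt{d/p})\leq L+p\log2\leq L+\Lambda$. For $d\leq p$ we use $1+b\sqrt{d/p}\leq(1+\sqrt b)^2$ instead. In both cases the denominator in the theorem is $O(L)$.

To bound $L$ from above, let $\mu$ be the product arcsine law, for which $\phi_j=\sqrt2\,T_j$ when $j\geq1$. Suppose that $d\leq p$. The product basis is bounded by $2^{d/2}$ on $\X$, so
\[\|P\|_\infty^2\leq2^dr_p\|P\|_2^2\leq2^dr_p\|P\|_\infty\|P\|_1 .\]
The extremal property of $T_p$, applied on lines through the origin, gives $P^b\leq T_p(1+b)\|P\|_\infty$ on $\X$. Thus $1/\tau(\mu,b)\leq2^{d+1}r_pT_p(1+b)$. The claim follows from $\log r_p\leq d+\Lambda$, $d\log2\leq\Lambda$ and \eqref{eqn:cheb}.

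Finally, suppose that $d>p$. With $t=p/(d+p)$,
\[\sum_{|\beta|\leq p}b^{2|\beta|}\leq\max(1,b^2/t)^p\,(1-t)^{-d}\leq(2e)^p\big(1+b\sqrt{d/p}\big)^{2p}.\]
By Cauchy--Schwarz, $P^b$ is at most $W_P$ times the square root of this sum. The three-term recurrence gives $|T_j(z)|\leq5^j$ for $|z|\leq2$, so Lemma \ref{lem:product} holds with $A=8$. Hence $\|G_P\|_2\leq C_2^p(1+b\sqrt{d/p})^p\|P\|_1$ with an absolute constant $C_2$. By \eqref{eqn:harmful}, every harmful $h$ then satisfies $\int h\,d\mu\geq C_2^{-2p}(1+b\sqrt{d/p})^{-2p}$. Since $p\log2\leq\Lambda$, the proof is finished.
\end{proof}

\section{Threshold Results for Various Types of Data}

\subsection{Independent, Mixing and Ergodic Data}

We now return to the program \eqref{eqn:BP}. Our only assumption is that the empirical measures $\mu_m=\frac1m\sum_{i\leq m}\delta_{x^{(i)}}$ converge weakly to $\mu$. This holds almost surely for every stationary ergodic process on $\X$ with marginal $\mu$. It also holds almost surely for the four classes in \cite[Section 4]{HSTW}: i.i.d.\ data, exponentially strongly $\alpha$-mixing data, geometrically $\mathcal C$-mixing data, and uniformly ergodic Markov chains. To see this, apply the concentration inequalities stated there to each monomial and use the Borel--Cantelli lemma.

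\begin{theorem}\label{thm:data}
Let $b>0$ and $0<\eta<1$, and suppose that $\mu_m\to\mu$ weakly.
\begin{itemize}
\item[(a)] If $\eta<\tau(\mu,b)$ and $\lambda>0$ is fixed, then for all large $m$ every $f\in\Pi_p$ is recovered, under every corruption of size at most $b$ with at most $\eta m$ outliers.
\item[(b)] If $\eta>\tau(\mu,b)$, then for all large $m$ there are an $f\in\Pi_p$ and a corruption of size at most $b$ with at most $\eta m$ outliers such that $f$ is not recovered for any $\lambda>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Define
\[F_\mu(P,\eta)=\max_{0\leq h\leq1,\ \int h\,d\mu\leq\eta}\int hG_P\,d\mu-\int|P|\,d\mu=\min_{t\geq0}\Big\{\eta t+\int(G_P-t)_+\,d\mu\Big\}-\int|P|\,d\mu .\]
For $\|c_P\|_1=1$ and $t\geq0$, the integrands on the right form a bounded equicontinuous family on $\X$. Hence $F_{\mu_m}(P,\eta)\to F_\mu(P,\eta)$ uniformly over $\|c_P\|_1=1$.

(a) Here $\mu$ is non-degenerate, as $\tau(\mu,b)>0$. For $P\neq0$, the function $F_\mu(P,\cdot)$ is concave, nondecreasing, nonpositive on $(0,\tau(\mu,b))$, and positive at $1$. If it vanished at $\eta$, it would vanish on $[\eta,\tau(\mu,b))$, and concavity would make it nonpositive at $1$. So it is negative at $\eta$. By compactness, there is a $\kappa>0$ such that $F_{\mu_m}(P,\eta)\leq-\kappa\|c_P\|_1$ for all $P$ and all large $m$. Let $I$ be the set of outliers. Replacing $f$ by $f+P$ increases the objective by at least
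\[-\|c_P\|_1+\lambda\Big(\sum_{i\notin I}|P(x^{(i)})|-\sum_{i\in I}P^b(x^{(i)})\Big)\geq(\lambda\kappa m-1)\|c_P\|_1,\]
which is positive for $P\neq0$ and large $m$.

(b) Fix $P$ with $F_\mu(P,\eta)>0$, and let $I$ index the $\lfloor\eta m\rfloor$ largest values of $G_P(x^{(i)})$. For large $m$,
\begin{equation}\label{eqn:fail}
\sum_{i\in I}P^b(x^{(i)})>\sum_{i\notin I}|P(x^{(i)})| .
\end{equation}
Take $f=-P+\delta x_1$ with $\delta\neq0$ small. If $x_1$ occurs in $P$, we give $\delta$ the sign opposite to its coefficient. The residuals of $f$ are
\[e_i=f(x^{(i)})-f(u^{(i)})=P(u^{(i)})-P(x^{(i)})-\delta\theta_1^{(i)} .\]
We corrupt only the samples in $I$. If $P^b(x^{(i)})>|P(x^{(i)})|$, choose $u^{(i)}$ attaining $P^b(x^{(i)})$. For sufficiently small $\delta$, each such $e_i$ is nonzero and has the sign of $P(u^{(i)})$. For any other $i\in I$, the point $x^{(i)}$ is a critical point of $P$ with $P(x^{(i)})\neq0$. There we take $\theta^{(i)}=(t,0,\dots,0)$, so that $e_i=-\delta t+O(t^2)$. A small $t$ of the appropriate sign gives $e_i$ the sign of $P(u^{(i)})$. With these choices \eqref{eqn:fail} remains true with $|P(u^{(i)})|$ on the left. Passing from $f$ to $f+sP$ with small $s>0$ now strictly decreases both $\|e\|_1$ and $\|c\|_1$.
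\end{proof}

\subsection{Comparison with the Null Space Guarantee}

Fix $p$ and let $d\to\infty$. The polynomial $P_v$ in \eqref{eqn:Pv} has $\|c_{P_v}\|_1\geq|P_v(v)|=(1+o(1))d^{p/2}$. So the constant in \eqref{eqn:HSTW} satisfies, for every $\mu$,
\[D\leq(\omega_p+o(1))\,d^{-p/2}.\]
Conversely, let $\mu=\nu^{\otimes d}$ for a fixed $\nu$ with infinite support. Each element of the product orthonormal basis of $\Pi_p$ has a coefficient vector of $\ell_1$ norm $O(1)$. Hence $\|c_P\|_1=O(\sqrt{r_p})\|P\|_2=O(d^{p/2})\|P\|_1$ by Lemma \ref{lem:product}, and $D\asymp d^{-p/2}$.

\begin{remark}\label{rm:compare}
\begin{itemize}
\item For fixed $p$ and $b$, the fraction \eqref{eqn:HSTW} for these product laws has the order $d^{-p/2}\asymp r_p^{-1/2}$. By Theorem \ref{thm:large}, no analysis of \eqref{eqn:BP} and no choice of stationary ergodic data can improve this order.
\item If $b\to0$ as $d\to\infty$, then \eqref{eqn:HSTW} remains $O(d^{-p/2})$. In contrast, $d^{p/2}\tau^*\to\infty$, by Theorem \ref{thm:large} and monotonicity in $b$. Theorem \ref{thm:small} shows where the improvement stops.
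\item For fixed $\lambda$, sparsity of $f$ does not remove the upper bound on $\tau^*$ in Theorem \ref{thm:large}. Fix $\omega>\omega_p$, let $\eta=\omega B^{-p}$, and take $d$ and $B$ large. After replacing $v$ by $-v$ if necessary, the open half-space $\{t>-1\}$ has measure at least $1/2$. Shift any $\lfloor\eta m\rfloor$ inputs in it by the same vector $bv$, and let $f=-v_1x_1$. All nonzero residuals then equal $b$. By \eqref{eqn:Pv} and \eqref{eqn:shift}, moving $f$ in the direction $P_v$ decreases $\|e\|_1$ at a rate of order $m$, while $\|c\|_1$ changes at a rate independent of $m$. This single monomial is therefore not recovered for large $m$.
\end{itemize}
\end{remark}

\section{Conclusion}

In the limit of many samples, the fraction of corrupted inputs that \eqref{eqn:BP} corrects depends only on the marginal law of ergodic data. We have found its best possible value asymptotically for large corruptions in high dimension, to first order in the exponent for small corruptions in very high dimension, and up to a constant in the exponent in general. These limits concern the program \eqref{eqn:BP}, and other estimators may tolerate more outliers.

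Several questions remain. We do not know whether the rate $e^{-(1+o(1))p}$ for small corruptions already holds when $d/p\to\infty$, since our upper bound with this constant needs $d$ exponential in $p$. We have not determined the exact threshold when $b\sqrt d$ tends to a positive constant. Finally, our negative results do not cover a target that is known to be sparse combined with a parameter $\lambda$ that decreases with $m$.

\end{document}
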